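\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{application}{Application}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\begin{center}
\textbf{A SHORT NOTE ON THE WEAK LAW OF THE RESIDUAL EMPIRICAL PROCESS OF TIME-DEPENDENT L-STATISTICS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\textbf{Abstract :}
\end{center}

\noindent This note deals with the process
\begin{equation}
\beta_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\{G_{t,n}(Y_j(t))-G_t(Y_j(t))\}\,q_t(Y_j(t)),\qquad 0\le t\le T, \tag{A}
\end{equation}
built from independent copies $Y_j$ of a process $Y$, the true and empirical distribution functions $G_t$ and $G_{t,n}$ at time $t$, and bounded weights $q_t$. A theorem of Lo states that, under a condition on covariances, $\beta_n$ converges to a Gaussian process with bounded paths. From one exact identity and a count of indices, we prove that this condition gives a continuous Gaussian limit, convergence of the finite-dimensional laws, and uniform weak convergence along fine time grids. Weak convergence in $\ell^\infty([0,T])$ does not follow from the condition alone: we give a counterexample. We prove it under an additional condition that is necessary and sufficient, and we verify that condition for data with H\"older regularity of any positive order.

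\section{Introduction}\label{sec1}

Poverty indices, inequality coefficients and actuarial risk measures often weight each observation by a function of its rank. When a population is followed over time, the randomness of the ranks produces a stochastic process, whose weak law is our subject.

Let $Y,Y_1,Y_2,\dots$ be independent and identically distributed real processes indexed by $[0,T]$. Let $G_t$ be the distribution function of $Y(t)$, taken continuous and increasing as in \cite{lo}, and put $G_{t,n}(x)=n^{-1}\sum_{i\le n}1_{(Y_i(t)\le x)}$. Given bounded measurable functions $q_t:\mathbb R\to\mathbb R$, we define the \emph{residual empirical process} $\beta_n$ by (A). The case $q_t\equiv1$ is called the \emph{simple process}. For an L-statistic with threshold $z_t$,
\[
J_n(t)=\frac1n\sum_{j=1}^n c\big(G_{t,n}(Y_j(t))\big)\,q_0(Y_j(t))\,1_{(Y_j(t)\le z_t)},
\]
a first-order expansion of $c$ leads to an ordinary empirical process plus the process (A) with weights
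\begin{equation}\label{weights}
y\longmapsto c'(G_t(y))\,q_0(y)\,1_{(y\le z_t)}
\end{equation}
(see \cite{lo,losall}).

The weak law of $\beta_n$ is Theorem 1 of Lo \cite{lo}. The argument there expands the mean, variance and covariance of $\beta_n$, with most of the calculations left to a separate document. It obtains normality from quantile processes, the Bahadur--Kiefer approximation, Vapnik--Chervonenkis classes and an almost sure representation. The later treatments \cite{portal} and \cite[Theorem 3]{lkd} are the closest to ours. They approximate $\beta_n$ at a fixed time by a linear statistic. They still pass through quantile processes, and they assume that a certain remainder is negligible. Related uniform limit theorems, under other hypotheses, are given in \cite{kkz} for time-dependent empirical processes and in \cite{ag} for U-processes.

Our approach is to regard $\beta_n(t)$ as a double sum and subtract its projection, a device due to Hoeffding \cite{hoeffding}. The projection is a normalized sum of independent variables that has the limiting covariance for every $n$. The difference is bounded by the classical count of indices for U- and V-statistics (see \cite[Chapters 5 and 6]{serfling}). None of the expansions or quantile tools above is then needed. The proof rests on the central limit theorem and Kolmogorov's criterion.

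The mode of convergence requires care. The statement in \cite{lo} does not name one, but its proof claims weak convergence in $\ell^\infty([0,T])$. \emph{In that sense the statement is false}, so some additional hypothesis is unavoidable. The increment estimate (2.2) of \cite{lo} contains a term $O(1/n)$ that need not shrink with $|t-s|$, and such an estimate does not control very short time intervals. We show that oscillation on these intervals is the only obstruction.

Section \ref{sec2} contains the theorem and its proof, which uses only the elementary lemma of Section \ref{sectool}. The counterexample is in Section \ref{sec3}. Section \ref{sec4} establishes convergence in $\ell^\infty([0,T])$ for regular data. A brief conclusion follows.

\section{Law of the residual process}\label{sec2}

Define
\[
h_t(x)=\int_{y\ge x}q_t(y)\,dG_t(y),\qquad H(t)=h_t(Y(t)),\qquad m_t=\int G_tq_t\,dG_t .
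\]
Fubini's theorem gives $m_t=\E H(t)$. The quantities used in \cite{lo} are
\[
g(q,t,s)=\E H(t)H(s),\qquad c_2(t)=\E H(t)^2,\qquad \E_tG_tq_t=m_t ,
\]
and the hypothesis made there is that, for some positive $K_0$, $\delta$ and $r$,
\begin{equation}\label{H}
|t-s|\le\delta\ \Longrightarrow\ \big|2(c_2(t)-g(q,t,s))+m_tm_s-m_t^2\big|\le\tfrac32K_0|t-s|^{1+r}.
\end{equation}
(Some subscripts and differentials are misprinted in \cite{lo}. We follow the restatement (HT3) in \cite{lsm}.)

We write $\|\cdot\|$ for the supremum norm and $\leadsto$ for weak convergence in $\ell^\infty([0,T])$, in the sense of \cite{vaart}. Let $S_n=\{kT/N_n:0\le k\le N_n\}$ be any grids such that $N_n\to\infty$ and, for some integer $p\ge1$,
\begin{equation}\label{grid}
n^{-p}\sum_{s\in S_n}\|q_s\|^{2p}\longrightarrow0 .
\end{equation}
Such grids always exist, since $N_n$ may grow as slowly as we like. If $\sup_t\|q_t\|<\infty$, we may take $N_n=\lceil n^a\rceil$ for \emph{any} $a>0$, by choosing $p>a$. Let $\pi_n(t)$ be the largest point of $S_n$ not exceeding $t$.

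\begin{theorem}\label{main}
Assume \eqref{H}. There is a centered Gaussian process $Z$ with continuous paths and covariance function
\[
\Gamma_1(t,s)=g(q,t,s)-m_tm_s
\]
for which the following hold.
\begin{itemize}
\item[(a)] The finite-dimensional laws of $\beta_n$ converge to those of $Z$.
\item[(b)] $\beta_n\circ\pi_n\leadsto Z$.
\item[(c)] Whenever the $\beta_n$ take their values in $\ell^\infty([0,T])$, we have $\beta_n\leadsto Z$ if and only if
\begin{equation}\label{C}
\|\beta_n-\beta_n\circ\pi_n\|\longrightarrow0\quad\text{in outer probability.}
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{kolm}
We use Kolmogorov's criterion in the following form \cite[Theorems I.2.1 and XIII.1.8]{ry}. Let $X_n$ be processes on $[0,T]$ with $\sup_n\E X_n(0)^2<\infty$ and $\E(X_n(t)-X_n(s))^2\le C|t-s|^{1+r}$ for all $n,s,t$. Then the $X_n$ have continuous modifications, and these form a tight sequence in $C([0,T])$. Their H\"older constants of any order $\gamma<r/2$ are square integrable.
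\end{remark}

\begin{proof}
We compare $\beta_n$ with
\[
L_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\{h_t(Y_i(t))-m_t\}.
\]
For every $n$, this process is centered and has the covariance of $H$, which is $\Gamma_1$.

\medskip\noindent\textbf{The remainder.} Put
\[
k_t(x,y)=\{1_{(x\le y)}-G_t(y)\}\,q_t(y),\qquad d_t(x,y)=k_t(x,y)-\{h_t(x)-m_t\}.
\]
By the definition of $G_{t,n}$,
\[
\beta_n(t)-L_n(t)=n^{-3/2}\sum_{i,j=1}^nd_t(Y_i(t),Y_j(t)).
\]
Integrating $k_t$ against $dG_t(x)$ gives $0$, and integrating it against $dG_t(y)$ gives $h_t(x)-m_t$. Hence $d_t$ has mean zero in each variable separately, and $|d_t|\le2\|q_t\|$. Lemma \ref{count} below yields
\begin{equation}\label{rem}
\E(\beta_n(t)-L_n(t))^{2p}\le(8p^2\|q_t\|)^{2p}\,n^{-p}.
\end{equation}

\medskip\noindent\textbf{The linear part.} Let $D(t,s)$ be the expression whose absolute value is bounded in \eqref{H}. Then
\[
D(t,s)+D(s,t)=2\,\E(H(t)-H(s))^2-(m_t-m_s)^2\ge2\operatorname{Var}(H(t)-H(s)).
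\]
So, for $|t-s|\le\delta$,
\begin{equation}\label{incr}
\E(L_n(t)-L_n(s))^2=\operatorname{Var}(H(t)-H(s))\le\tfrac32K_0|t-s|^{1+r}.
\end{equation}
Cutting $[s,t]$ into $\lceil T/\delta\rceil$ equal parts extends this to all $s,t$, with a larger constant. By Kolmogorov's criterion, the $L_n$ have continuous modifications $\widetilde L_n$ that are tight in $C([0,T])$. The multivariate central limit theorem identifies their finite-dimensional limits. Thus $\widetilde L_n\leadsto Z$, where $Z$ is continuous, centered and Gaussian with covariance $\Gamma_1$.

\medskip\noindent\textbf{The weak convergence.} Assertion (a) now follows from \eqref{rem}. Next, write $\omega(x,\eta)=\sup_{|t-s|\le\eta}|x(t)-x(s)|$. Almost surely,
\[
\|\beta_n\circ\pi_n-\widetilde L_n\|\le\max_{s\in S_n}|\beta_n(s)-L_n(s)|+\omega(\widetilde L_n,T/N_n).
\]
The first term tends to $0$ in $L^{2p}$, by \eqref{rem} and \eqref{grid}. The second tends to $0$ in probability, by tightness. Slutsky's lemma gives (b), and then the sufficiency of \eqref{C}.

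Conversely, if $\beta_n\leadsto Z$, the portmanteau theorem gives, for all $\varepsilon,\eta>0$,
\begin{align*}
\limsup_n\P^*(\|\beta_n-\beta_n\circ\pi_n\|\ge\varepsilon)&\le\limsup_n\P^*(\omega(\beta_n,\eta)\ge\varepsilon)\\
&\le\P(\omega(Z,\eta)\ge\varepsilon).
\end{align*}
Since $Z$ is continuous, letting $\eta\to0$ proves \eqref{C}.
\end{proof}

\section{Failure of tightness under the covariance condition alone}\label{sec3}

Condition \eqref{H} involves $q_t$ only through its integral $h_t$, which is almost unaffected by rapid oscillations of $q_t$. The sample is affected by them. The mechanism is the familiar one that prevents the functions $\cos(2\pi2^ku)$, $k\ge1$, from forming a Glivenko--Cantelli class.

\begin{proposition}\label{counter}
Let $T=1$ and $Y(t)=\xi$ for all $t$, where $\xi$ is standard normal. There are smooth functions $q_t$ with $\|q_t\|\le3/2$ such that \eqref{H} holds for every $r\in(0,1]$, but $\beta_n$ has no weak limit in $\ell^\infty([0,1])$.
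\end{proposition}

\begin{proof}
Let $\Phi$ be the distribution function of $\xi$. Then $U=\Phi(\xi)$ and its copies $U_j=\Phi(Y_j(0))$ are uniform. Let $\theta(t)$ be the distance from $t$ to $\{0,1,\frac12,\frac14,\dots\}$. Put $q_t=\varphi_t\circ\Phi$, where $\varphi_0(u)=\cos(2\pi u)$ and, for $k\ge1$ and $2^{-k}\le t\le2^{-k+1}$,
\[
\varphi_t(u)=\cos\theta(t)\,\cos(2\pi u)+2^k\sin\theta(t)\,\cos(2\pi2^ku).
\]
On this interval $\theta(t)\le2^{-k-1}$, so $\|q_t\|\le3/2$.

\medskip\noindent\textbf{The hypothesis holds.} On the same interval,
\[
H(t)=\int_U^1\varphi_t(u)\,du=-\frac1{2\pi}\big\{\cos\theta(t)\,\sin(2\pi U)+\sin\theta(t)\,\sin(2\pi2^kU)\big\}.
\]
By orthogonality, $m_t=0$ and $c_2(t)=1/(8\pi^2)$ for all $t$. Hence $D(t,s)=\|H(t)-H(s)\|_{L^2}^2$.

If $s$ and $t$ lie in the same interval $[2^{-k},2^{-k+1}]$, then $\|H(t)-H(s)\|_{L^2}\le|\theta(t)-\theta(s)|\le|t-s|$. Otherwise a zero of $\theta$ lies between them, and comparison with $H(0)$ gives $\|H(t)-H(s)\|_{L^2}\le\theta(t)+\theta(s)\le|t-s|$. So $|D(t,s)|\le|t-s|^2$, which implies \eqref{H}.

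\medskip\noindent\textbf{The convergence fails.} At the midpoints $t_k=3\cdot2^{-k-1}$ we have, uniformly in $u$,
\[
\varphi_{t_k}(u)-\varphi_0(u)=\tfrac12\cos(2\pi2^ku)+o(1),\qquad k\to\infty .
\]
Fix $n$. The binary digits of $U_1,\dots,U_n$ are independent and fair. By the Borel--Cantelli lemma, almost surely, for every $l$ there are infinitely many blocks of $l$ consecutive places at which all $n$ expansions vanish. So there is a random sequence of values $k\to\infty$ along which $\cos(2\pi2^kU_j)\to1$ for all $j\le n$. Put
\[
F(x)=\limsup_k|x(t_k)-x(0)| .
\]
Since the ranks add up to $n(n+1)/2$, we obtain almost surely
\[
F(\beta_n)\ge\frac1{2\sqrt n}\Big|\frac{n+1}2-\sum_{j=1}^nU_j\Big| .
\]
The right side converges in law to the absolute value of an $\mathcal N(0,1/48)$ variable.

Suppose that $\beta_n\leadsto W$. By Theorem \ref{main}(a), $W$ has the finite-dimensional laws of the continuous process $Z$. As $F$ is a measurable function of countably many coordinates, $F(W)=0$ almost surely. But $F$ is continuous on $\ell^\infty([0,1])$, so $F(\beta_n)\to0$ in probability. This is a contradiction.
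\end{proof}

\begin{remark}
Here $\int G_sq_t\,dG_s=0$ for all $s,t$. The example therefore also satisfies \eqref{H} with $\E_sG_sq_t$ in place of $m_s$, as printed in \cite{lo}. Only countably many times enter $F$, so passing to a modification of $\beta_n$ does not restore convergence.
\end{remark}

\section{Uniform law for regular data}\label{sec4}

For uniformly bounded weights, \eqref{C} only concerns intervals of length about $n^{-a}$, with $a$ as large as we wish. Very little regularity is then needed to check it. Call a process $X$, defined as a function of $Y$, \emph{regular} if there are $C,\gamma>0$ such that, for each interval $I\subset[0,T]$, some measurable function $w_I$ satisfies
\begin{equation}\label{reg}
\sup_{s,t\in I}|X(t)-X(s)|\le w_I(Y),\qquad \E w_I(Y)\le C|I|^\gamma .
\end{equation}
The exponent may be arbitrarily small, and the paths may jump.

\begin{proposition}\label{regular}
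Assume \eqref{H} and $M=\sup_t\|q_t\|<\infty$. If $U(t)=G_t(Y(t))$ and $Q(t)=q_t(Y(t))$ are regular, then $\beta_n\leadsto Z$.
\end{proposition}

\begin{proof}
Adding the two majorants and keeping the smaller exponent, we may use the same $w_I$, $C$ and $\gamma$ for $U$ and $Q$. We verify \eqref{C} with $N_n=\lceil n^{2/\gamma}\rceil$. Write $U_j(t)=G_t(Y_j(t))$, a uniform variable, and partition $[0,1]$ into $n$ bins of length $1/n$.

For $s\in S_n$, let $I=\pi_n^{-1}(s)$, and call an index $j$ \emph{bad} if $w_I(Y_j)>1/n$. By Markov's inequality, this has probability at most $CT^\gamma/n$. The number of bad indices, and the number of $U_j(s)$ in any given bin, are therefore binomial with mean at most $\lambda=1+CT^\gamma$. Such a variable $B$ satisfies $\P(B>b)\le e^{-b}\E e^B\le e^{2\lambda-b}$. As $s$ ranges over $S_n$, there are $(N_n+1)(n+1)$ of these counts. So, with probability tending to one, all of them are at most $b=n^{1/4}$.

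On this event, compare the sums in (A) at times $t$ and $s=\pi_n(t)$. A term with a bad index changes by at most $2M$. Suppose that $j$ is not bad. The indicators $1_{(Y_i(t)\le Y_j(t))}$ and $1_{(Y_i(s)\le Y_j(s))}$ can differ only if $i$ is bad or $|U_i(s)-U_j(s)|\le2/n$. The second condition confines $U_i(s)$ to at most six bins, so at most $7b$ indices $i$ are involved. The $j$th term thus changes by at most $M(7b+1)/n+1/n$. Summing over $j$, we get
\[
\|\beta_n-\beta_n\circ\pi_n\|\le\frac{9Mb+M+1}{\sqrt n}\longrightarrow0. \qedhere
\]
\end{proof}

\begin{application}
For the simple process, $H=1-U$ and $m_t=1/2$. If $U$ has continuous paths, then \eqref{incr} and Remark \ref{kolm} show that $U$ is regular. In this case \eqref{H} gives $\beta_n\leadsto Z$ with no further assumption.
\end{application}

\begin{application}
Consider the weights \eqref{weights}, with $c'$ and $q_0$ bounded and Lipschitz. Suppose that $Y$ and $U$ are regular and that $t\mapsto G_t(z_t)$ is H\"older continuous. Then $X(t)=U(t)-G_t(z_t)$ satisfies \eqref{reg}. Fix $s\in I$. The indicator $1_{(Y(t)\le z_t)}=1_{(X(t)\le0)}$ is constant on $I$ unless $|X(s)|\le w_I(Y)$. This event has probability at most $2\varepsilon+C|I|^\gamma/\varepsilon$ for every $\varepsilon>0$. Taking $\varepsilon=|I|^{\gamma/2}$ shows that the indicator is regular. Lipschitz functions of regular processes are regular, and so are products of bounded regular processes. Hence $Q$ is regular, and \eqref{H} gives $\beta_n\leadsto Z$.
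\end{application}

\section{A counting tool}\label{sectool}

It remains to prove the classical moment bound used in \eqref{rem}.

\begin{lemma}\label{count}
Let $X_1,\dots,X_n$ be independent and identically distributed. Let $d$ be a bounded measurable function with $\E d(x,X_1)=\E d(X_1,x)=0$ for every $x$. Then, for each integer $p\ge1$,
\[
\E\Big(\sum_{i,j=1}^nd(X_i,X_j)\Big)^{2p}\le(4p^2\|d\|\,n)^{2p}.
\]
\end{lemma}

\begin{proof}
Expand the power. Each term is a product of $2p$ factors, labelled by a list of $4p$ indices. If some index occurs exactly once in the list, integrating first in the corresponding variable shows that the term has mean zero. Every other list takes at most $2p$ distinct values, so there are at most $n^{2p}(2p)^{4p}$ such lists. Each contributes at most $\|d\|^{2p}$.
\end{proof}

\section{Conclusion}

At each time, the residual process is a normalized sum of independent copies of $H(t)-m_t$, up to an error of order $n^{-1/2}$ in every $L^p$ with $p<\infty$. This one fact gives both the Gaussian limit and its covariance. Lo's condition makes the limit continuous and gives uniform weak convergence along fine grids. The passage to all of $[0,T]$ can fail, and it is valid exactly when \eqref{C} holds. Arguments that rely on the uniform form of Lo's theorem should therefore also check \eqref{C}, for instance by means of Proposition \ref{regular}.

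\begin{thebibliography}{99}

\bibitem{ag} Arcones, M. A. and Gin\'e, E. (1993). Limit theorems for U-processes. \emph{Ann. Probab.} 21, 1494--1542.

\bibitem{hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

\bibitem{kkz} Kuelbs, J., Kurtz, T. and Zinn, J. (2013). A CLT for empirical processes involving time-dependent data. \emph{Ann. Probab.} 41, 785--816. arXiv:1008.2697.

\bibitem{lo} Lo, G. S. (2010). A simple note on some empirical stochastic process as a tool in uniform L-statistics weak laws. \emph{Afrika Statistika} 5, 245--251. arXiv:1405.5577.

\bibitem{lkd} Lo, G. S., Kpanzou, T. A. and Da, G. B. O. (2025). General asymptotic representations of indexes based on the functional empirical process and the residual functional empirical process and applications. arXiv:2508.04905.

\bibitem{portal} Lo, G. S., Mergane, P. D., Kpanzou, T. A. and Haidara, M. C. (2018). \emph{Asymptotic Representations of Statistics in the Functional Empirical Process: A Portal and Some Applications}. arXiv:1803.09055.

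\bibitem{losall} Lo, G. S. and Sall, S. T. (2010). Asymptotic representation theorems for poverty indices. \emph{Afrika Statistika} 5, 238--244. arXiv:1405.5578.

\bibitem{lsm} Lo, G. S., Sall, S. T. and Mergane, P. D. (2013). Functional weak laws for the weighted mean losses or gains and applications. arXiv:1306.5431.

\bibitem{ry} Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, Berlin.

\bibitem{serfling} Serfling, R. J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley, New York.

\bibitem{vaart} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\end{thebibliography}

\end{document}
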